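# On the Limits of Tractability and Decidability for Polytopic Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a robust Markov decision process (RMDP), an agent must perform well against every transition function in an uncertainty set. For polytopic uncertainty sets, comparing the optimal discounted value with a threshold is known to be in P under $(s,a)$-rectangularity and to reduce to PosSLP under $s$-rectangularity. We weaken both hypotheses and show that the new ones are optimal. We regard an RMDP as assembled from independent copies of polytopes, called blocks, attach a set of *normals* to each block, and classify every set of blocks. There are three cases. (1) If each block has finitely many normals, each confined to one state, the threshold problem is in P. This covers RMDPs that are not rectangular and RMDPs whose optimal policies must randomize. (2) If all normals are confined to single states but some block has infinitely many, the problem is PosSLP-complete. (3) If any normal involves two states, the problem is undecidable. Both hardness results hold for every offending block on its own and for every fixed rational discount factor.

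## 1 Introduction

Robust Markov decision processes (RMDPs) model sequential decisions when the transition probabilities are only known to lie in an uncertainty set [7, 9, 16]. The agent commits to a policy, and nature answers with the worst transition function in the set. The *threshold problem* asks whether the agent can guarantee a given expected discounted reward.

Its complexity depends on how the uncertainty set couples different transitions. For polytopes in halfspace representation, Suilen and Pérez [14] placed the problem in NP under $(s,a)$-rectangularity and in PSPACE under $s$-rectangularity. Using a fixed-point algorithm of OpenAI [10], they later proved the two problems P-complete and PosSLP-complete, and the unrestricted problem undecidable [15].

These results settle the worst case of three classes. They do not say whether rectangularity is the right hypothesis, or which dependencies a modeler can afford. For example, the actions of a state may share an $L_1$ budget, or two states may depend on one unknown probability. We determine the effect of every polytopic dependency.

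**Contributions.** A *block* is a polytope of jointly uncertain distributions that may be reused throughout an RMDP. We define two geometric properties of blocks, *separability* and the stronger *tameness*, and prove a trichotomy (Theorem 4.1).

1. Membership in P extends from $(s,a)$-rectangular RMDPs to all RMDPs built from tame blocks. The blocks and the discount factor are part of the input.
2. The reduction to PosSLP extends from $s$-rectangular RMDPs to all RMDPs built from separable blocks. *Every* separable block that is not tame makes the problem PosSLP-hard.
3. *Every* block that is not separable makes the problem undecidable.

Hence a set of blocks has a decidable threshold problem exactly when all its blocks are separable. Unless PosSLP is in P, it has a polynomial-time algorithm exactly when all its blocks are tame. Our upper bounds use the two results recalled in Section 2. The two hardness proofs are self-contained.

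### Related Work

The closest work is [15]. Its lower bounds, like the PosSLP-hardness of concurrent games due to Asadi and Chatterjee [3], are free to choose the uncertainty sets. Ours must work with a polytope that is given to us. From [15] we take the scheme of approximating a fixed point and then reconstructing it, and a device for eliminating projections. The undecidability proof in [15] also forces a policy to satisfy infinitely many equalities, though by a different construction.

Separability is close to the simultaneous solvability conditions that Grand-Clément, Si and Wang [6] use to characterize when dynamic programming applies. The factor models of Goyal and Grand-Clément [5] satisfy it. The rationality of values for tame blocks is an orderfield property in the sense of Parthasarathy and Raghavan [12]; general $s$-rectangular values can be irrational [17]. Classifying a problem by its admissible local constraints follows Schaefer [13]. Obtaining products from reciprocals is a classical trick, used for instance in [1].

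## 2 Background

We write $\mathcal D(X)$ for the distributions on a finite set $X$ and $\mathbf 1$ for the all-ones vector. Vector inequalities are componentwise. All input numbers are rationals written in binary. A number or vector is *short* if its encoding length is polynomial in that of the input.

An RMDP $\mathcal M$ has a finite state set $S$, finite nonempty action sets $A(s)$, rewards $R(s,a)$, an initial state $s_\iota$, a discount factor $\gamma\in(0,1)$, and a polytope $\mathcal U$ of transition functions. A common action set can be obtained by duplicating actions. The RMDP is *$(s,a)$-rectangular* if $\mathcal U$ is a product over state-action pairs, and *$s$-rectangular* if it is a product over states.

Policies may randomize and depend on the history. Nature chooses once, before the run:
$$
V^\pi(s)=\inf_{P\in\mathcal U}\mathbb E^{\pi,P}_s\Big[\sum_{t\ge0}\gamma^tR(s_t,a_t)\Big],\qquad V^*=\sup_\pi V^\pi .
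$$

**Problem 1 (Threshold problem).** Given $\mathcal M$ and $\kappa\in\mathbb Q$, decide whether $V^\pi(s_\iota)\ge\kappa$ for some policy $\pi$.

PosSLP asks whether a straight-line program over $1,+,-,\times$ outputs a positive integer. It lies in PSPACE [2]. A problem is *PosSLP-complete* if it is polynomial-time many-one equivalent to PosSLP.

**Proposition 2.1** ([10, Theorem 8], as stated in [15, Theorem 10]; see also [4]). *Let $f\colon[-1,1]^n\to[-1,1]^n$ be a $(1-2^{-b})$-contraction in $L_\infty$, given by an oracle that evaluates it at dyadic points to any requested precision. A point within $2^{-k}$ of its fixed point can be computed deterministically in time polynomial in $n+b+k$, counting the bits of all queries and answers.*

**Proposition 2.2** ([15, Theorem 24 and Corollary 40]). *For polytopes in halfspace representation, Problem 1 is co-recursively enumerable (co-r.e.). Under $s$-rectangularity, it is polynomial-time many-one reducible to PosSLP.*

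## 3 Robust Markov Decision Processes Built from Blocks

### 3.1 Blocks and Their Normals

**Definition 3.1 (Block).** A *block* $B$ consists of finite nonempty sets $I$ of states and $J$ of exits, disjoint finite nonempty sets $F_i$ of rows for $i\in I$, and a nonempty rational polytope $U$ of row-stochastic $F\times J$ matrices, where $F=\bigcup_iF_i$. In an input, $U$ is given as a rational affine image of a polytope in halfspace representation.

**Definition 3.2 ($\Gamma$-RMDP).** Let $\Gamma$ be a set of blocks. The states of a *$\Gamma$-RMDP* are partitioned into *certain* states, whose transition probabilities are known, and copies of blocks from $\Gamma$. Each copy has

- a known row-stochastic *wiring* $\Omega\in\mathbb Q^{J\times S}$, and
- a known rational *lottery* $\mu_{i,a}\in\mathcal D(F_i)$ for each of its states $i$ and actions $a\in A(i)$.

Nature chooses a matrix $u\in U$ independently for each copy. The successor distribution of $(i,a)$ is then $\mu_{i,a}^\top u\,\Omega$. Rewards are arbitrary.

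Every polytopic RMDP is a single copy of a block. Every $s$-rectangular one is built from one-state blocks. In upper bounds, we treat a certain state as a one-state block whose polytope is a point.

For a vector $v\in\mathbb R^J$ of exit values, define
$$
Q(v)=\{q\in\mathbb R^F\mid q\ge uv\text{ for some }u\in U\}.
$$
This is a full-dimensional polyhedron whose recession cone is the nonnegative orthant. Each of its facets therefore has a unique inner normal in $\mathcal D(F)$. Since every $u$ is stochastic,
$$
\|v-v'\|_\infty\le\varepsilon\quad\Longrightarrow\quad Q(v)+\varepsilon\mathbf 1\subseteq Q(v'). \tag{1}
$$

**Definition 3.3 (Separable and tame blocks).** A *normal* of $B$ is a facet normal $\lambda\in\mathcal D(F)$ of $Q(v)$ for some $v$. The block is *separable* if every normal is supported in a single set $F_i$. It is *tame* if it is separable and has finitely many normals.

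Let $B_i$ be the one-state block obtained by projecting $U$ onto the rows $F_i$, and let $Q_i(v)$ be its polyhedron. Then $B$ is separable exactly when $Q(v)=\prod_iQ_i(v)$ for all $v$. In that case, the normals of $B$ are those of the blocks $B_i$.

**Example 3.4 (Simultaneous worst cases).** Suppose that for each $v$, a single $u\in U$ minimizes all coordinates of $uv$. Then $Q(v)$ is a translated orthant, so the block is tame. This includes $(s,a)$-rectangular polytopes. It also includes the non-rectangular factor models of [5], whose rows are fixed mixtures of independently uncertain distributions.

**Example 3.5 (A shared $L_1$ budget).** Take one state with nominal rows $p_f$ and the constraint $\sum_f\|u_f-p_f\|_1\le\varrho$. Suppose that all entries of all $p_f$ are at least $\varrho/2$. Nature then spends its budget moving mass from a best exit to a worst one (cf. [8]), so
$$
Q(v)=(p_f^\top v)_f-\frac{\max v-\min v}{2}\,\{\xi\ge0\mid \mathbf 1^\top\xi\le\varrho\}+\mathbb R^F_{\ge0}.
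$$
Up to translation and scaling, this is either an orthant or one fixed polyhedron. The block is therefore tame. It can require randomization: with two identical nominal actions, mixing them equally halves the loss.

In contrast, take two rows $(\tfrac12+t_1,\tfrac12-t_1,0,0)$ and $(0,0,\tfrac12+t_2,\tfrac12-t_2)$ with $|t_1|+|t_2|\le\tfrac12$. If $v_1>v_2$ and $v_3>v_4$, then $Q(v)$ has a normal proportional to $(v_3-v_4,\,v_1-v_2)$. This block is separable but not tame.

**Example 3.6 (One probability in two states).** Take two states with one row each, and let $\theta\in[0,1]$. If both rows equal $(\theta,1-\theta)$, the block is tame. If they are $(\theta,1-\theta)$ and $(1-\theta,\theta)$, then $(\tfrac12,\tfrac12)$ is a normal, and the block is not separable.

### 3.2 Bellman Operator for Separable Blocks

For a state $i$ in a copy with polytope $U$ and wiring $\Omega$, let
$$
\mathfrak B(V)(i)=\min_{u\in U}\ \max_{a\in A(i)}\ \big(R(i,a)+\gamma\,\mu_{i,a}^\top u\,\Omega V\big). \tag{2}
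$$
This operator is a $\gamma$-contraction in $L_\infty$. Each coordinate is the value of a linear program (LP) of polynomial size.

**Lemma 3.7.** *If all blocks are separable, then $V^*$ is the fixed point of $\mathfrak B$, and a memoryless randomized policy attains it.*

*Proof.* Let $V$ be the fixed point. By the minimax theorem, each state $i$ has an action distribution that achieves at least $V(i)$ in (2) against every $u$. The resulting memoryless policy has value at least $V$ under every transition function.

Conversely, fix a copy, put $v=\Omega V$, and let $u^i$ attain the minimum at state $i$. The vector $q$ that agrees with $u^iv$ on each $F_i$ lies in $\prod_iQ_i(v)=Q(v)$. So a single $u\in U$ satisfies $uv\le q$. Choosing such a matrix in every copy gives an ordinary MDP whose Bellman operator maps $V$ to at most $V$. No policy exceeds $V$ in that MDP. ∎

### 3.3 Twisted Edges

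The following certificate of non-tameness is used in both an upper and a lower bound.

**Definition 3.8 (Twisted edge).** An edge $[u,u']$ of $U$ is *twisted* if $\Delta=u'-u$ has rank at least two, and there are $\lambda>0$ and $v$ with $\Delta v\ne0$ such that $[u,u']$ is exactly the set of minimizers of $\tilde u\mapsto\lambda^\top\tilde uv$ on $U$.

The last condition consists of the equation $\lambda^\top\Delta v=0$ and one strict inequality for each other vertex. It therefore survives small perturbations of $(\lambda,v)$ that preserve the equation.

**Lemma 3.9.** *A one-state block has finitely many normals if and only if it has no twisted edge. In that case, all its normals are rational and short.*

*Proof.* Suppose that $[u,u']$ is twisted, with witnesses $\lambda,v$. For $v'$ near $v$, let $\lambda'$ be the orthogonal projection of $\lambda$ onto $(\Delta v')^\perp$. Then $\lambda'>0$ exposes the edge $[uv',u'v']$ of $Q(v')$, whose direction is $\Delta v'$. Since $\Delta$ has rank at least two, infinitely many directions arise. The direction of an edge is determined by the normals of the facets containing it, so there are infinitely many normals.

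Now suppose that no edge is twisted. Let $C$ consist of the unit vectors of $\mathbb R^F$ and one nonzero column from each rank-one difference of two vertices of $U$. Let $\Lambda$ be the set of $\lambda\in\mathcal D(F)$ orthogonal to $|F|-1$ linearly independent members of $C$. The set $\Lambda$ is finite. Vertices of $U$ are short, so the members of $\Lambda$ are short by Cramer's rule. We show that $\Lambda$ contains every normal.

Call $v$ *generic* if, for all nonzero differences $\Delta,\Delta'$ of vertices,

- $\Delta v\neq0$, and
- $\Delta v$ and $\Delta'v$ are linearly dependent only if $\Delta w$ and $\Delta'w$ are dependent for every $w$.

This excludes finitely many proper algebraic sets, so generic vectors are dense.

Fix a generic $v$ and a bounded edge of $Q(v)$. It is exposed by some $\lambda>0$, and it is the image of the face of $U$ minimizing $\lambda^\top\tilde uv$. Take distinct vertices $u,u'$ of this face and put $\Delta=u'-u$. The edge has direction $\Delta v$. We claim that $\Delta$ has rank one.

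Suppose not. Let $u''$ be any vertex of the face and put $\Delta'=u''-u$. By genericity, whenever $\Delta w\ne0$ there is a scalar $c(w)$ with $\Delta'w=c(w)\Delta w$. If $\Delta w_1$ and $\Delta w_2$ are independent, linearity gives $c(w_1)=c(w_1+w_2)=c(w_2)$. If they are parallel, we compare both with a third vector whose image is independent of them. Hence $c$ is constant and $\Delta'$ is a multiple of $\Delta$. The face is then the segment $[u,u']$, which is a twisted edge. This proves the claim.

So every bounded edge of $Q(v)$ is parallel to a member of $C$. Unbounded edges are parallel to unit vectors. The direction space of a facet is spanned by its edges, so all facet normals of $Q(v)$ lie in $\Lambda$. Writing $h(\lambda,v)=\min_{u\in U}\lambda^\top uv$, we obtain
$$
Q(v)=\{q\mid\lambda^\top q\ge h(\lambda,v)\text{ for all }\lambda\in\Lambda\}. \tag{3}
$$

Finally, let $v$ be arbitrary and let $q$ satisfy these inequalities. For generic $v'$ within $\varepsilon$ of $v$, the vector $q+\varepsilon\mathbf 1$ satisfies them at $v'$ and so lies in $Q(v')$. By (1), $q+2\varepsilon\mathbf 1\in Q(v)$. Letting $\varepsilon\to0$ proves (3) for all $v$. Every normal therefore lies in $\Lambda$. ∎

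Separability and the existence of a twisted edge are first-order statements over the reals. Thus it is decidable whether a given block is separable, and whether it is tame.

## 4 The Complexity of the Threshold Problem

In the following theorem, the input describes the blocks it uses, and their membership in $\Gamma$ is a promise.

**Theorem 4.1 (Trichotomy).** *For every set $\Gamma$ of blocks, the threshold problem for $\Gamma$-RMDPs is*

1. *P-complete if every block in $\Gamma$ is tame;*
2. *PosSLP-complete if every block in $\Gamma$ is separable and some block is not tame;*
3. *co-r.e.-complete, and hence undecidable, if some block in $\Gamma$ is not separable.*

*The upper bounds hold with $\gamma$ given in binary. The lower bounds in cases 2 and 3 hold for every fixed rational $\gamma\in(0,1)$. In case 1, $V^*$ and an optimal policy can be computed exactly in polynomial time.*

We treat the three cases in turn. In all constructions, the *sink* is an absorbing state of reward zero, and it receives any unassigned probability. Unspecified rewards are zero. Unused states of a copy have one arbitrary action and are unreachable.

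### 4.1 The Case of Tame Blocks

The membership proof for NP in [14] guesses a deterministic policy, which is not sufficient here. We show that the required randomization is nevertheless short.

**Lemma 4.2.** *If all blocks are tame, then $V^*$ is rational and short.*

*Proof.* Fix a state $i$, put $v=\Omega V^*$, and take $\Lambda$ and $h$ as in (3) for the block $B_i$. Since lotteries are nonnegative, Lemma 3.7 gives
$$
V^*(i)=\min_{q\in Q_i(v)}\max_a\big(R(i,a)+\gamma\mu_{i,a}^\top q\big).
$$
By (3) and LP duality, this equals the value of
$$
\begin{array}{ll}
\text{maximize}&\sum_ax_aR(i,a)+\gamma\sum_{\lambda\in\Lambda}y_\lambda h(\lambda,v)\\[2pt]
\text{subject to}&\sum_ax_a=1,\quad\sum_ax_a\mu_{i,a}=\sum_{\lambda\in\Lambda}y_\lambda\lambda,\quad x,y\ge0.
\end{array}
$$
The $|F_i|+1$ equations have short coefficients that do not depend on $v$. An optimal basic solution therefore has at most $|F_i|+1$ nonzero entries, all short. It also satisfies $\sum_\lambda y_\lambda=1$.

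Choose vertices $u^\lambda$ attaining $h(\lambda,v)$. Then
$$
V^*(i)=\sum_ax_aR(i,a)+\gamma\Big(\sum_\lambda y_\lambda\lambda^\top u^\lambda\Omega\Big)V^* .
$$
Collecting these equations gives $V^*=r+\gamma PV^*$, where $r$ is short and $P$ is a short stochastic matrix. This system has a unique solution, which is short by Cramer's rule. ∎

*Proof of Theorem 4.1, case 1.* Let $K=1+\max|R|/(1-\gamma)$. The map $x\mapsto\mathfrak B(Kx)/K$ is a $\gamma$-contraction of $[-1,1]^S$ and can be evaluated by linear programming. By Lemma 4.2, the denominators of $V^*$ are at most $2^k$ for a known polynomial bound $k$. Proposition 2.1 approximates $V^*$ within $2^{-2k-2}$ in polynomial time, and continued fractions recover it exactly. The duals of the LPs (2) at $V^*$ give an optimal policy.

Ordinary MDPs are $\Gamma$-RMDPs, so the problem is P-hard [11]. ∎

### 4.2 The Case of Separable Blocks That Are Not Tame

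**Lemma 4.3.** *If all blocks are separable, the threshold problem reduces to PosSLP in polynomial time.*

*Proof.* By Lemma 3.7, letting nature choose separately at each state does not change the value. It remains to express the resulting $s$-rectangular RMDP in halfspace representation, for which we adapt [15, Theorem 9].

After rescaling and padding, each block polytope is the affine image $\{u(z)\mid z\in Z\}$ of a polytope $Z\subseteq[0,1]^k$ given by halfspaces. Use the state set $S\times\{0,\dots,k\}$, with the actions and rewards of $i$ at every state $(i,l)$. Fix $a_0\in A(i)$. At $(i,l)$, admit the successor distributions $(p_a)_a$ satisfying two conditions:

- the vector $z$ with $z_j=k\sum_{t\in S}p_{a_0}(t,j)$, for $1\le j\le k$, lies in $Z$;
- the marginal of each $p_a$ on $S$ is $\mu_{i,a}^\top u(z)\Omega$.

These conditions are linear, and product distributions realize every $z\in Z$. On functions that ignore the second component, the new Bellman operator is $\mathfrak B$. So the values agree, and Proposition 2.2 applies. ∎

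For hardness we must do exact arithmetic with an arbitrary block. Bellman operators are monotone, so we cannot negate a value, and we cannot exchange the roles of the two players. The next lemma shows that a twisted edge yields the same nonlinear function with both signs.

**Lemma 4.4.** *Suppose a one-state block has a twisted edge. There are rational lotteries $\mu_1,\mu_2$, rational rewards $r_1,r_2$, a rational $\delta\in(0,\tfrac12]$, and rational affine maps $w_+,w_-\colon\mathbb R\to\mathbb R^J$ such that*
$$
\varphi(w)=\min_{u\in U}\max_{a\in\{1,2\}}(r_a+\mu_a^\top uw)
$$
*satisfies*
$$
\varphi(w_\pm(x))=L_\pm(x)+\frac{K_\pm}{1+x}\qquad\text{for }|x|\le\delta.
$$
*Here $L_\pm$ are rational affine functions and $K_\pm$ are rationals with $K_+K_-<0$.*

*Proof.* Let $[u,u']$ be twisted, with difference $\Delta$, midpoint $m$, and witnesses $\lambda,v$. By perturbing first $v$ and then $\lambda$, we may take both rational, with $\lambda\in\mathcal D(F)$. We may also assume $\lambda^\top\Delta\ne0$, because the left kernel of $\Delta$ has codimension at least two and is thus a proper subspace of $(\Delta v)^\perp$.

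The vector $\Delta v$ is nonzero and orthogonal to $\lambda$, so it is not a multiple of $\mathbf 1$. Choose a rational $d$ with $d^\top\mathbf 1=0$ and $d^\top\Delta v>0$. Define
$$
\ell_1(w)=\lambda^\top\Delta w,\qquad\ell_2(w)=d^\top\Delta w,\qquad\ell_3(w)=d^\top mw .
$$
Since $\ell_1\ne0$ and $\ell_1(v)=0<\ell_2(v)$, the forms $\ell_1$ and $\ell_2$ are independent. Choose a rational $r\ne0$ with $|r+\ell_3(v)|<\ell_2(v)/2$.

The line $\lambda+zd$ meets $\mathcal D(F)$ for $z$ in an interval $[z_1,z_2]$ with $z_1<0<z_2$. Put $\mu_a=\lambda+z_ad$ and $r_a=z_ar$. A mixed action corresponds to some $z\in[z_1,z_2]$, and its payoff against $m+\theta\Delta$ is
$$
\lambda^\top mw+z\big(r+\ell_3(w)\big)+\theta\big(\ell_1(w)+z\ell_2(w)\big).
$$
For $w$ near $v$, set $z^*=-\ell_1(w)/\ell_2(w)$ and $\theta^*=-(r+\ell_3(w))/\ell_2(w)$. Then $z^*$ is near zero and makes the payoff constant along the edge, so the edge remains nature's set of best responses. Also $|\theta^*|<\tfrac12$, and $\theta^*$ makes the payoff independent of $z$. This pair is a saddle point, and so
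$$
\varphi(w)=\lambda^\top mw-\frac{\ell_1(w)\,(r+\ell_3(w))}{\ell_2(w)}\qquad\text{for }w\text{ near }v. \tag{4}
$$

Choose a rational vector $k$ with $\ell_2(k)=0$ and $\ell_1(k)\ne0$, scaled so that $|\ell_3(k)|<|r|$. Let $w_\pm(x)=(1+x)v\pm xk$. Substituting in (4) gives an affine function plus a polynomial of degree at most two divided by $1+x$. Evaluating that polynomial at $x=-1$ yields
$$
K_\pm=\pm\,\frac{\ell_1(k)\,\big(r\mp\ell_3(k)\big)}{\ell_2(v)} .
$$
These two numbers are nonzero and have opposite signs. ∎

*Proof of Theorem 4.1, case 2.* Lemma 4.3 gives the upper bound. Let $B\in\Gamma$ be separable but not tame. By Lemma 3.9, some $B_i$ has a twisted edge. We use only state $i$ in each copy of $B$, and compute values by Lemma 3.7.

Say that a number $x$ is *represented at scale* $\varepsilon>0$ if two designated states have values $\varepsilon x$ and $-\varepsilon x$. The scale is known, while $x$ need not be.

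*Affine combinations.* Suppose some states have values $X_1,\dots,X_p$. A certain state with one action can realize $c_0+\sum_lc_lX_l$ whenever $c_1,\dots,c_p\ge0$ sum to at most $\gamma$: it has reward $c_0$ and transition probabilities $c_l/\gamma$. Both signs of a represented number are available. Hence any rational affine combination of represented numbers can be represented at every sufficiently small rational scale.

*Reciprocals.* Let $x$ be represented, with $|x|\le\delta$. For each sign, create states whose values are the coordinates of $\varepsilon w_\pm(x)$, for a small $\varepsilon$. Wire the exits of a fresh copy to these states. Give its state $i$ the lotteries $\mu_a$ and rewards $\gamma\varepsilon r_a$. By Lemma 4.4, this state has value
$$
\gamma\varepsilon\Big(L_\pm(x)+\frac{K_\pm}{1+x}\Big).
$$
Further certain states cancel the terms $L_\pm(x)$ and equalize the two magnitudes. Since $K_+K_-<0$, the result represents $1/(1+x)$.

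*Products.* For $|x|\le\delta$, the number
$$
y=\frac12\Big(\frac1{1+x}+\frac1{1-x}\Big)-1=\frac{x^2}{1-x^2}
$$
lies in $[0,\delta]$, and $x^2=1-1/(1+y)$. We can thus square small numbers. For $|x|,|x'|\le1$, we then represent
$$
xx'=\delta^{-2}\Big[\big(\tfrac\delta2(x+x')\big)^2-\big(\tfrac\delta2(x-x')\big)^2\Big].
$$

Given a straight-line program with output $N$, extend it to compute $N-1$. Encode each intermediate integer as a quotient $p/q$ of represented numbers with $|p|\le1$ and $0<q\le1$. Start from $(1,1)$. Use $(pp',qq')$ for products and $\big((pq'\pm p'q)/2,\ qq'/2\big)$ for sums and differences.

Take all scales to be powers of two. Each instruction adds a bounded number of states and lowers the smallest scale by a bounded factor, with bounds depending only on $B$ and $\gamma$. The construction therefore takes polynomial time. Start in the state of value $\varepsilon p$, where $p$ is the final numerator. Then $V^*(s_\iota)\ge0$ if and only if $N>0$. ∎

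For a block with two rows, the lotteries in Lemma 4.4 are the unit vectors. So $s$-rectangular $L_1$ balls are already PosSLP-hard with two actions on disjoint two-point supports, while the common-support balls of Example 3.5 are in P.

### 4.3 The Case of Non-Separable Blocks

We first prove undecidability for a problem with independent uncertain probabilities and several linear requirements. We then show that any non-separable block can enforce those requirements.

Fix rationals $0<\alpha<\beta<1$ and $0<\gamma_0<\tfrac12$.

**Definition 4.5 (Coin process).** A *coin process* is an MDP without rewards in which some states are *coins*. A coin $c$ has one action. It moves to a fixed successor with probability $\theta_c\in[\alpha,\beta]$, and otherwise to the sink. For a policy and a vector $\theta$, let $\nu_\theta(t)$ be the expected $\gamma_0$-discounted number of uses of the transition $t$.

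A *check* $(\Psi,\eta)$ consists of a rational affine function $\Psi$ and an assignment $\eta$ of values in $\{\alpha,\beta\}$ to some of the coins. A policy *passes* the check if $\Psi(\nu_\theta)\ge0$ for every $\theta$ extending $\eta$.

**Lemma 4.6.** *Deciding whether some policy of a coin process passes a given finite list of checks is co-r.e.-hard.*

*Proof.* We reduce from the non-halting problem for Turing machines on the empty tape.

*Step 1: a local rule on the quadrant.* Let $\Sigma_0$ be the set of cell contents, that is, tape symbols with or without a head state. Let $\mathrm{next}\colon\Sigma_0^3\to\Sigma_0$ be the machine's local update. Identify $\Sigma=\Sigma_0\cup\Sigma_0^2$ with a set of positive integers. Define $\tau\colon(\Sigma\cup\{0\})^2\to\Sigma$ as follows.

- The value $\tau(0,0)$ is a blank carrying the initial head state.
- On other arguments from $\Sigma_0\cup\{0\}$, the rule returns their pair, reading $0$ as a blank.
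- On other arguments from $\Sigma_0^2\cup\{0\}$, set $\tau((p,q),(q',r))=\mathrm{next}(p,q,r)$, reading $0$ as a pair of blanks.

The remaining values are arbitrary. For $i,j\ge0$, put
$$
e(i,j)=\big(\sigma(i-1,j),\,\sigma(i,j-1)\big),\qquad\sigma(i,j)=\tau(e(i,j)),
$$
with $\sigma=0$ outside the quadrant. The diagonal $i+j=2t$ lists tape cells $-t,\dots,t$ after $t$ steps. Let $E$ be the set of pairs $e=(e_1,e_2)$ for which $\tau(e)$ is not a cell carrying a halting state. The machine runs forever exactly when all $e(i,j)$ lie in $E$.

*Step 2: five identities.* For $e\in E$, consider formal power series $G_e=\sum_{i,j}g_e(i,j)\xi^i\zeta^j$ with nonnegative coefficients, subject to
$$
\begin{aligned}
\sum_eG_e&=1+\xi\sum_eG_e+\zeta\sum_{e:\,e_1=0}G_e,\\
\sum_ee_1^k\,G_e&=\xi\sum_e\tau(e)^kG_e,\qquad
\sum_ee_2^k\,G_e=\zeta\sum_e\tau(e)^kG_e\qquad(k=1,2).
\end{aligned}\tag{5}
$$
If the machine runs forever, taking $g(i,j)$ to be the point mass at $e(i,j)$ solves (5).

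Conversely, every solution has this form, by induction on $i+j$. Given the earlier diagonals, the first identity makes $g(i,j)$ a probability distribution on $E$. By the other identities, $e_1$ has mean $\sigma(i-1,j)$ and variance zero under this distribution. Likewise, $e_2$ has mean $\sigma(i,j-1)$ and variance zero. So $g(i,j)$ is the point mass at $e(i,j)$, and in particular $e(i,j)\in E$. Thus (5) is solvable exactly when the machine runs forever.

*Step 3: the process.* Let $E_*=E\cup\{*\}$, where $*$ is an idle action. The process starts in a state $h$ and runs in rounds of six transitions, unless a coin sends it to the sink:

1. At $h$, the agent picks $e\in E_*$ and moves to the coin $C_e$.
2. The coin $C_e$ moves to a common chance state.
3. That state moves to the coin $X$ or the coin $Y$, each with probability $\tfrac12$.
4. These coins move to states $h_X$ and $h_Y$, respectively.
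5. There the agent picks $e'\in E_*$ and moves to the coin $C'_{e'}$.
6. The coin $C'_{e'}$ moves to $h$.

Call a policy *honest* if $e'=e$ in every round, almost surely. The state space forgets $e$, so honesty has to be enforced by checks.

*Step 4: enforcing honesty.* Let $H$ be the expected discounted number of visits to $h$, which is linear in $\nu_\theta$. Put $H_0=1/(1-\gamma_0^6\alpha^2\beta)$. For each $e\in E_*$, we check $H\le H_0$ under two assignments, both with $\theta_X=\theta_Y=\alpha$.

- The first gives $(C_e,C'_e)$ the values $(\beta,\alpha)$, and every other such pair the values $(\alpha,\beta)$.
- The second exchanges $\alpha$ and $\beta$ in all these pairs.

Consider a history $\omega$ of $n$ complete rounds. Let $W(\omega)$ be $(\gamma_0^6\alpha^2\beta/2)^n$ times the product of the policy's action probabilities along $\omega$. Summing over all such histories and all $n\ge0$ gives $\sum_\omega W(\omega)=H_0$, for every policy.

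Let $m_e(\omega)$ be the number of visits to $C_e$ minus the number of visits to $C'_e$. Under the two assignments, $H$ equals
$$
\sum_\omega W(\omega)(\beta/\alpha)^{m_e(\omega)}\qquad\text{and}\qquad\sum_\omega W(\omega)(\beta/\alpha)^{-m_e(\omega)} .
$$
For $x>0$ we have $x+1/x\ge2$, with equality only at $x=1$. So both sums are at most $H_0$ exactly when $m_e(\omega)=0$ whenever $W(\omega)>0$. This condition applies to every $e$ after every round. Hence a policy passes these checks exactly when it is honest.

*Step 5: enforcing the identities.* Let $\eta$ assign $\alpha$ to every $C_e$ and $\beta$ to every $C'_e$, leaving $X$ and $Y$ free. Put $\xi=\gamma_0^6\alpha\beta\theta_X/2$ and $\zeta=\gamma_0^6\alpha\beta\theta_Y/2$.

For a word in $\{X,Y\}^*$, consider the probability that the policy next picks $e$ at $h$, given that the completed rounds used this sequence of coins and the $C$- and $C'$-coins follow $\eta$. This probability does not depend on $\theta_X$ or $\theta_Y$. Let $g_e(i,j)$ be its sum over all words with $i$ letters $X$ and $j$ letters $Y$. Then $0\le g_e(i,j)\le\binom{i+j}i$, and the discounted number of uses of $e$ at $h$ is $G_e(\xi,\zeta)$.

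For an honest policy, the discounted numbers of uses of $e$ at $h_X$ and $h_Y$ are $\xi G_e/(\gamma_0^2\beta)$ and $\zeta G_e/(\gamma_0^2\beta)$. Each identity in (5) is therefore a rational affine equation in $\nu_\theta$. We impose it by two checks with the assignment $\eta$.

If a policy passes all checks, it is honest and (5) holds on a nondegenerate rectangle. The series are analytic on the connected domain $|\xi|+|\zeta|<1$, which contains this rectangle. So (5) holds coefficientwise, and the machine runs forever.

Conversely, suppose the machine runs forever. After $i$ rounds through $X$ and $j$ through $Y$, let the agent pick $e(i,j)$ with probability $1/\binom{i+j}i$ and $*$ otherwise, and let it repeat that choice honestly. Restricted to $E$, the vector $g(i,j)$ is then the point mass at $e(i,j)$, so all checks are passed. ∎

**Lemma 4.7.** *From a check $(\Psi,\eta)$ one can compute a rational affine function $\Phi$ such that a policy passes the check if and only if $\Phi(\nu_\theta)\ge0$ for all $\theta$.*

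*Proof.* Let $\nu_\theta(c)$ be the discounted number of visits to the coin $c$, and put
$$
D=\sum_{c\in\operatorname{dom}\eta}\nu_\theta(c)\,|\theta_c-\eta(c)|.
$$
This is a fixed linear function of $\nu_\theta$. Indeed, $\theta_c\nu_\theta(c)$ is the count of the successful transition of $c$, and the sign of $\theta_c-\eta(c)$ is known because $\eta(c)$ is an endpoint of $[\alpha,\beta]$.

Let $\theta'$ be $\theta$ overwritten by $\eta$. Couple the runs of a policy under $\theta$ and $\theta'$ until the first time $T$ at which a coin gives different outcomes. Then $\mathbb E[\gamma_0^T]\le D$. From time $T$ on, each run contributes a total discounted count of at most $2\gamma_0^T$. Hence $\|\nu_\theta-\nu_{\theta'}\|_1\le4D$.

Let $L$ bound the absolute values of the coefficients of $\Psi$, and set $\Phi=\Psi+4LD$. Then $\Phi(\nu_\theta)\ge\Psi(\nu_{\theta'})$, with equality when $\theta$ extends $\eta$. Both directions follow. ∎

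The next gadget is the only place where a normal involving two states is needed.

**Lemma 4.8.** *Let $B$ be non-separable. From one copy of $B$ and certain states, one can build a gadget without agent choices, with entry states $\oplus$ and $\ominus$, that always ends in the sink. For some rational $\delta>0$, its values $p(u)$ at $\oplus$ and $q(u)$ at $\ominus$ satisfy*
$$
\min_{u\in U}\big(x\,p(u)+y\,q(u)\big)=\min(0,\,x-y)\qquad\text{for all }x,y\in[1,1+\delta].
$$

*Proof.* If $Q(v)=\prod_iQ_i(v)$ held for all rational $v$, then (1) and closedness would give it for all $v$. So for some rational $v$, the polyhedron $Q(v)$ has a facet whose rational normal $\lambda$ involves at least two states. Write $\lambda=\lambda'+\lambda''$, where $\lambda'\neq0$ is the restriction of $\lambda$ to one set $F_{i_0}$ and $\lambda''\neq0$.

Wire each exit $j$ to a state that pays $v_j$ and moves to the sink. Give each state $i$ with $\lambda(F_i)>0$ one action, with lottery $\lambda|_{F_i}/\lambda(F_i)$. The state $\oplus$ moves to $i_0$ with probability $\lambda(F_{i_0})$. The state $\ominus$ moves to each $i\ne i_0$ with probability $\lambda(F_i)$. With rewards $r_\oplus,r_\ominus$ at the two entries,
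$$
p(u)=r_\oplus+\gamma^2\lambda'^\top uv,\qquad q(u)=r_\ominus+\gamma^2\lambda''^\top uv .
$$

The facet consists of the vectors $uv+z$, where $u$ minimizes $\lambda^\top uv$ and $z\ge0$ vanishes on the support of $\lambda$. Since $\lambda'$ is not a multiple of $\lambda$, it is nonconstant on the facet. As $\lambda'^\top z=0$, the function $p$ is nonconstant on the minimizers of $p+q$.

Hence, in the polygon $\{(p(u),q(u))\mid u\in U\}$, the face minimizing $p+q$ is a nondegenerate segment. Scale $v$ by a positive rational and choose $r_\oplus,r_\ominus$ so that its endpoints are $(0,0)$ and $(1,-1)$. Every other vertex has $p+q>0$, and so has $xp+yq>0$ when $\delta$ is small. The minimum is then attained at one of the two endpoints. ∎

*Proof of Theorem 4.1, case 3.* A halfspace description of the whole uncertainty set is computable, so Proposition 2.2 gives the upper bound.

Let $B\in\Gamma$ be non-separable. Its polytope is not a point, so some entry $u(f,j)$ varies. We implement a coin by a copy of $B$ in which the state owning $f$ has one action, which uses row $f$. Exit $j$ leads to the successor with probability $\tfrac12$, and every other exit does so with probability $\tfrac14$. The success probability $(1+u(f,j))/4$ ranges over a rational interval $[\alpha,\beta]$ with $0<\alpha<\beta<1$.

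Put $\gamma_0=\gamma^2/2$. Take a coin process with checks as in Lemma 4.6, and replace the checks by functions $\Phi_1,\dots,\Phi_m$ as in Lemma 4.7. Prepending an initial transition that is used exactly once, and rescaling coefficients, makes these functions linear:
$$
\Phi_k(\nu)=\sum_tc_{k,t}\,\nu(t).
$$
The sink's loop does not occur in these sums.

Build a $\{B\}$-RMDP with discount factor $\gamma$ as follows.

- Implement each coin by its own copy of $B$. For each $k$, add a gadget from Lemma 4.8 with entries $\oplus_k,\ominus_k$.
- Route each transition $t$ of the process, except the sink's loop, through a fresh certain state. This state continues to the target of $t$ with probability $\tfrac12$. For each $k$, it moves to $\oplus_k$ with probability $\varepsilon\max(c_{k,t},0)$ and to $\ominus_k$ with probability $\varepsilon\max(-c_{k,t},0)$.
- Add a new initial state. It enters the process with probability $\tfrac12$, and each $\oplus_k$ and $\ominus_k$ with probability $1/(4m)$.

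The histories at which the agent has a choice correspond to those of the coin process, and so do the policies. One step of the process now takes two steps and continues with probability $\tfrac12$, which gives the factor $\gamma_0$. The discounted probabilities of entering $\oplus_k$ and $\ominus_k$ are therefore
$$
\frac\gamma{4m}+\frac{\varepsilon\gamma^3}2\sum_t\max(\pm c_{k,t},0)\,\nu_\theta(t).
$$
Since $\sum_t\nu_\theta(t)\le2$, we can compute an $\varepsilon>0$ for which all transition probabilities are valid and both quantities always lie in $\frac\gamma{4m}[1,1+\delta]$.

Rewards occur only in the gadgets. Nature's choices there are independent and do not affect the entry probabilities. By Lemma 4.8, every policy satisfies
$$
V^\pi(s_\iota)=\frac{\varepsilon\gamma^3}2\ \inf_\theta\ \sum_{k=1}^m\min\big(0,\Phi_k(\nu_\theta)\big).
$$
This is nonnegative exactly when the policy passes all checks. By Lemma 4.6, the threshold problem with $\kappa=0$ is co-r.e.-hard. ∎

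## 5 Conclusion

We have replaced the two rectangularity hypotheses in the upper bounds of [14, 15] by strictly weaker ones. Separability is necessary and sufficient for decidability. Tameness is sufficient for a polynomial-time algorithm, and necessary unless PosSLP is in P. No set of polytopic blocks has any complexity other than the three in Theorem 4.1. The boundaries can be crossed by small changes: in Example 3.6, exchanging the two successors of one row turns a problem in P into an undecidable one.

The classification allows a block to be composed with known lotteries and wirings, and the hardness proofs use this freedom. We leave open whether it persists when every action must be a single row and every exit a single state. We also do not improve the running time for $(s,a)$-rectangular RMDPs. Whether the tame case admits a strongly polynomial algorithm for arbitrary discount factors is left for future work.

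## References

[1] M. Abrahamsen, A. Adamaszek, and T. Miltzow. The art gallery problem is ∃ℝ-complete. *J. ACM*, 69(1), 2022.

[2] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, and P. B. Miltersen. On the complexity of numerical analysis. *SIAM J. Comput.*, 38(5), 2009.

[3] A. Asadi and K. Chatterjee. The computational complexity of concurrent stochastic games: Exact value and approximation. arXiv:2611.30447, 2026.

[4] J. Fearnley. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217, 2026.

[5] V. Goyal and J. Grand-Clément. Robust Markov decision processes: Beyond rectangularity. *Math. Oper. Res.*, 48(1), 2023.

[6] J. Grand-Clément, N. Si, and S. Wang. Tractable robust Markov decision processes. arXiv:2411.08435, 2024.

[7] G. N. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 30(2), 2005.

[8] N. Kumar, K. Levy, K. Wang, and S. Mannor. Efficient policy iteration for robust Markov decision processes via regularization. arXiv:2205.14327, 2022.

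[9] A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 53(5), 2005.

[10] OpenAI. Strongly polynomial linear programming. Preprint, 24 November 2026.

[11] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.*, 12(3), 1987.

[12] T. Parthasarathy and T. E. S. Raghavan. An orderfield property for stochastic games when one player controls transition probabilities. *J. Optim. Theory Appl.*, 33, 1981.

[13] T. J. Schaefer. The complexity of satisfiability problems. In *STOC*, 1978.

[14] M. Suilen and G. A. Pérez. On the complexity of robust Markov decision processes and bisimulation metrics. arXiv:2604.26748, 2026.

[15] M. Suilen and G. A. Pérez. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.

[16] W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov decision processes. *Math. Oper. Res.*, 38(1), 2013.

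[17] H. Zhong and Y. Ye. Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131, 2026.
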